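# Linear Functionals from Finitely Many Noisy Observations: Low-Order, Optimal, and Sequential Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear functionals of the solution of an operator equation are to be estimated from $n$ observations in Gaussian white noise of intensity $\delta$. For smoothness $\mu$ and degree of ill-posedness $a$, Mathé and Pereverzev proved that $n\asymp\delta^{-1/(a+\mu)}$ observations are necessary for optimal accuracy, and sufficient if the design has maximal approximation power. For weaker designs they needed polynomially more, and left open whether this is unavoidable. We show that the minimal order suffices for every positive power. Moreover, as $n\delta^{1/(a+\mu)}\to\infty$, the ratio of the minimax error to that for complete data tends to one, uniformly over all bounded functionals. Next, we give an exact formula for the information complexity, valid for any bounded injective operator. Finally, we find the order of the minimal error, jointly in $n$ and $\delta$, for random and sequential designs.

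*Key Words:* inverse problems; linear-functional strategy; histogram data; Gaussian white noise; information complexity; sequential design.

## 1. INTRODUCTION

Let $A:X\to Y$ be a linear operator between real Hilbert spaces, and suppose that an unknown $x\in X$ is accessible through

$$y_\delta=Ax+\delta\xi, \tag{1}$$

where $\xi$ is Gaussian white noise. Following Anderssen [2], a value $\langle f,x\rangle$ can be estimated by applying a precomputed functional to the data. In practice one records only

$$y_i=\langle Ax,\varphi_i\rangle+\delta\xi_i,\qquad i=1,\dots,n, \tag{2}$$

where the *design* $\Phi=\{\varphi_1,\dots,\varphi_n\}$ is an orthonormal system that does not depend on $f$, and the $\xi_i$ are independent standard normal variables.

Mathé and Pereverzev [14] analyzed this model in Hilbert scales. Let $x$ have smoothness $\mu$, let $f$ have smoothness $\nu$, and let $A$ smooth by $a$ steps. Put

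$$p=a+\mu,\qquad \beta=\mu+\nu .$$

They showed that the best accuracy has order $\delta^{\beta/p}$. A design satisfying a Jackson inequality of order $p$ reaches it with $n\asymp\delta^{-1/p}$, and no fixed design reaches it with a smaller order of $n$. Three questions remain.

The first concerns designs, such as histograms, whose Jackson inequality has only some order $s<p$, called the *power*. For these, [14, Theorem 4.2] uses $n\asymp\delta^{-(p+s)/(2sp)}$ observations, and the sharpness of this size is stated there as unknown.

**Problem 1.A.** How large must a design of power $s<p$ be, and how much accuracy is lost by using it?

Our main result, Theorem 3.1, shows that every such design has error of order $\delta^{\beta/p}+n^{-\beta}$. Hence the size in [14, Theorem 4.2] is not sharp for any $s<p$, and the correct size is $\delta^{-1/p}$. The theorem also controls the constant for each individual functional. The minimax error over all measurable estimators exceeds that for complete data by a factor of at most $1+O((n\delta^{1/p})^{-s})$.

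The second question concerns the best design. The least size giving accuracy within a factor $C$ of the optimum is determined in [14, Theorem 5.1] up to constants, for large $C$, and under a condition linking $A$ to the scale. The later complexity results in [13, 15] treat bounded noise and smoothness expressed through functions of $A^*A$. For direct observations see Plaskota [17].

**Problem 1.B.** What is the exact information complexity, when no relation between $A$ and the scale is assumed?

Section 4 answers this for all $C\ge\sqrt5/2$. For linear estimators the argument is an operator version of a matrix theorem of Sou and Rantzer [20]. For arbitrary estimators we find the exact condition under which the noise does not increase the minimal error.

The third question arises because the lower bound in [14] uses a solution that the design annihilates. This argument fails when the design is random or reacts to the data.

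**Problem 1.C.** What accuracy is possible with $n$ observations chosen randomly or sequentially, still without knowledge of $f$?

In Section 5 we prove that the answer is

$$\delta^{\beta/p}+(\delta^2/n)^{\beta/(2p+1)}+n^{-\beta-1/2}.$$

Thus random designs beat all fixed ones in the range $1\ll n\ll\delta^{-1/p}$. Even sequential designs, however, need the order $\delta^{-1/p}$ of observations to reach optimal accuracy.

## 2. SETUP

The spaces $X,Y$ are separable and infinite dimensional, and $A$ is bounded and injective. Let $(h_j)$ be an orthonormal basis of $X$, and let $Lh_j=\lambda_jh_j$ with $0<\lambda_1\le\lambda_2\le\dots\to\infty$. The space $X^t$ has norm $\|x\|_t=\|L^tx\|$ and unit ball $U^t$. We fix $\mu>0$ and $\nu>-\mu$, and write $\sigma_j=\lambda_j^{-\beta}$.

For $f\in X^{-\mu}$ define

$$e(f,\Phi,\delta)=\inf_S\sup_{x\in U^\mu}\big(\mathbb E|\langle f,x\rangle-S(y_1,\dots,y_n)|^2\big)^{1/2},$$

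where $S$ ranges over all measurable mappings. The same quantity for the complete data (1), regarded as their sequence of coordinates in an orthonormal basis, is $e(f,\delta)$. Put

$$\mathcal E(\Phi,\delta)=\sup_{f\in U^\nu}e(f,\Phi,\delta),\qquad r_n(\delta)=\inf_{\#\Phi\le n}\mathcal E(\Phi,\delta),\qquad r(\delta)=\sup_{f\in U^\nu}e(f,\delta).$$

A superscript "lin" restricts $S$ to linear estimators. For $C>1$ the information complexity is

$$\mathcal N_C(\delta)=\min\{n\ge0:\ r_n(\delta)\le C\,r(\delta)\}.$$

We shall see in (14) that $r_n(\delta)\to r(\delta)$, so this agrees with the definition in [14].

Rates require the following hypothesis, which is in force only where stated:

$$\lambda_j\asymp j,\qquad a\ge 0,\qquad \nu\le a,\qquad d\|x\|_{-a}\le\|Ax\|\le D\|x\|_{-a}\quad(x\in X), \tag{H}$$

with constants $d,D>0$. Generic constants $c$, and those implied by $\asymp$, do not depend on $n$ or $\delta$.

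We use the variables

$$u=L^\mu x,\qquad g=L^{-\mu}f,\qquad B=AL^{-\mu},\qquad G=L^{-\beta}.$$

The task is then to estimate $\langle g,u\rangle$ from $Bu+\delta\xi$, where $\|u\|\le1$. The condition $f\in U^\nu$ says that $g$ lies in the image of the unit ball under $G$. The operator $B$ is compact and injective. We write its singular value decomposition as $Bw_j=b_jv_j$, with $b_1\ge b_2\ge\dots>0$.

Let $Q$ be the orthogonal projection onto the span of $\Phi$, with $Q=I$ for complete data, and set

$$|u|_Q^2=\|u\|^2+\delta^{-2}\|QBu\|^2 .$$

The next proposition collects known facts; see Donoho [6]. It uses the theorem of Donoho, Liu, and MacGibbon [7] that the minimax quadratic risk for estimating $\vartheta\in[-\tau,\tau]$ from one $N(\vartheta,1)$ observation is at least $\frac45\tau^2/(1+\tau^2)$.

**Proposition 2.1.** *For every design, and also for complete data,*

$$e^{\rm lin}(f,\Phi,\delta)=\sup_{u\ne0}\frac{|\langle g,u\rangle|}{|u|_Q},\qquad \mathcal E^{\rm lin}(\Phi,\delta)=\sup_{u\ne0}\frac{\|Gu\|}{|u|_Q}. \tag{3}$$

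*The best linear estimator is $\langle z,y_\delta\rangle$ with*

$$z=QB(\delta^2I+B^*QB)^{-1}g. \tag{4}$$

*Moreover,*

$$e(f,\Phi,\delta)\le e^{\rm lin}(f,\Phi,\delta)\le\tfrac{\sqrt5}{2}\,e(f,\Phi,\delta), \tag{5}$$

$$\mathcal E(\Phi,\delta)^2\ge\|Gu\|^2\big(1-\delta^{-2}\|QBu\|^2\big)\qquad\text{if }\|u\|=1. \tag{6}$$

*Proof.* For $z\in QY$ the squared worst case error of $\langle z,y_\delta\rangle$ is $\|g-B^*z\|^2+\delta^2\|z\|^2$. This is minimized by (4). The minimum is $\delta^2\langle(\delta^2I+B^*QB)^{-1}g,g\rangle$, the square of the norm dual to $|\cdot|_Q$. This proves (3).

Fix a unit vector $u$ and let $\tau=\|QBu\|/\delta$. On the segment $\{tu:|t|\le1\}$ the data are equivalent, by sufficiency, to one variable $\zeta\sim N(t\tau,1)$. The quoted theorem gives $e(f,\Phi,\delta)^2\ge\frac45\langle g,u\rangle^2/(1+\tau^2)$, which is also clear for $\tau=0$. Hence (5) holds.

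Under the uniform prior on $t=\pm1$, the posterior mean of $t$ is $\tanh(\tau\zeta)$. The Bayes risk is $1-\mathbb E\tanh(\tau^2+\tau\zeta_0)$, with $\zeta_0$ standard normal. Since $\tanh$ is odd and 1-Lipschitz, this is at least $1-\tau^2$. Multiplying by $\langle g,u\rangle^2$ and taking the supremum over $f\in U^\nu$ gives (6). ∎

The functional (4) is the Tikhonov strategy of [14, Eq. (13)]. We also record two bounds from that paper in the form needed below.

If $\#\Phi\le n$, then the span of $h_1,\dots,h_{n+1}$ contains a vector $u_0$ with

$$\|u_0\|=1,\qquad QBu_0=0,\qquad\|Gu_0\|\ge\sigma_{n+1}. \tag{7}$$

By (6), it follows that $r_n(\delta)\ge\sigma_{n+1}$.

Under (H) we have $\|L^{-p}u\|\le\|Bu\|/d\le(\delta/d)|u|_I$. Interpolating with $\|u\|\le|u|_I$ yields

$$\|L^{-t}u\|\le(\delta/d)^{t/p}\,|u|_I,\qquad 0\le t\le p. \tag{8}$$

Take $t=\beta$ for an upper bound, and test (3) with $h_j$, $j=\lceil\delta^{-1/p}\rceil$, for a lower bound. In view of (5),

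$$r^{\rm lin}(\delta)\le(\delta/d)^{\beta/p}\quad(\delta>0),\qquad r(\delta)\asymp\delta^{\beta/p}\quad(0<\delta\le1). \tag{9}$$

## 3. THE ACCURACY OF A GIVEN DESIGN

Consider designs $\Phi_n$ of size at most $n$, with projections $Q_n$. For $0<s\le p$ we say that they have *power $s$* if, for some $\kappa>0$,

$$\|(I-Q_n)Ax\|\le\kappa\,n^{-s}\|x\|_{s-a},\qquad x\in X^\mu,\ n\ge1. \tag{10}$$

In [14] it is assumed that $\|I-Q_n\|_{Y^s\to Y}\le cn^{-s}$ and that $A:X^{s-a}\to Y^s$ is bounded. These assumptions imply (10).

The following theorem solves Problem 1.A.

**Theorem 3.1.** *Assume (H) and (10), and put*

$$\eta_n=K\,(n\delta^{1/p})^{-s},\qquad K=\kappa\, d^{\,s/p-1}.$$

(a) *If $\eta_n<1$, then every $f\in X^{-\mu}$ satisfies*

$$e(f,\delta)\le e(f,\Phi_n,\delta)\le\frac{e(f,\delta)}{1-\eta_n},\qquad e^{\rm lin}(f,\Phi_n,\delta)\le\frac{e^{\rm lin}(f,\delta)}{\sqrt{1-\eta_n^2}}.$$

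(b) *For all $n\ge1$ and $0<\delta\le1$,*

$$\mathcal E(\Phi_n,\delta)\asymp\delta^{\beta/p}+n^{-\beta},$$

*and the strategy (4) attains this order. In particular, whatever the value of $s$, accuracy $O(\delta^{\beta/p})$ is reached if and only if $n\delta^{1/p}$ stays bounded away from zero.*

The proof rests on a comparison of discrete and complete data which needs neither (H) nor (10). For a finite design let

$$\eta(\Phi,\delta)=\sup_{u\ne0}\frac{\|(I-Q)Bu\|}{(\delta^2\|u\|^2+\|Bu\|^2)^{1/2}}. \tag{11}$$

Since $B$ is bounded and has infinite rank, $0<\eta(\Phi,\delta)<1$.

**Proposition 3.1.** *For every finite design, with $\eta=\eta(\Phi,\delta)$,*

$$\sup_{0\ne f\in X^{-\mu}}\frac{e^{\rm lin}(f,\Phi,\delta)}{e^{\rm lin}(f,\delta)}=\frac1{\sqrt{1-\eta^2}}, \tag{12}$$

$$\frac{2/\sqrt5}{\sqrt{1-\eta^2}}\le\sup_{0\ne f\in X^{-\mu}}\frac{e(f,\Phi,\delta)}{e(f,\delta)}\le\frac1{1-\eta}. \tag{13}$$

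Thus a family of designs loses only a bounded factor, uniformly over all functionals, exactly when $\eta$ stays away from one.

*Proof.* We have $|u|_Q^2=|u|_I^2-\delta^{-2}\|(I-Q)Bu\|^2$, so $\inf_{u\neq 0}|u|_Q^2/|u|_I^2=1-\eta^2$. Passing to dual norms and using (3) gives (12). The left inequality in (13) then follows from (5).

For the right inequality we simulate the complete data from the discrete data, up to a small shift. By (11),

$$(1-\eta^2)\|Bu\|^2\le\|QBu\|^2+\eta^2\delta^2\|u\|^2 .$$

Hence $(QBu,\eta\delta u)\mapsto\sqrt{1-\eta^2}\,Bu$ is a linear contraction on a subspace of $QY\oplus X$. Extend it by continuity, and by zero on the orthogonal complement. Its two components are contractions $Z:QY\to Y$ and $W:X\to Y$ with

$$\sqrt{1-\eta^2}\,B=ZQB+\eta\delta W .$$

Put $\rho=(1+\eta)^{-1/2}$ and $\gamma=(1-\eta)^{1/2}$. Take white noises $\xi',\xi''$ on $Y$ such that $\xi,\xi',\xi''$ are independent, and form

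$$\tilde y=\rho ZQy_\delta+\rho\delta(I-ZZ^*)^{1/2}\xi'+\rho\delta\sqrt\eta\,\xi'' .$$

This generalized Gaussian element has covariance $\rho^2\delta^2(1+\eta)I=\delta^2I$. Its mean is $\gamma Bu-\Delta$, where $\Delta=\rho\eta\delta Wu$. Therefore $\tilde y+\Delta$ has exactly the law of the complete data for the element $\gamma u$.

Let $\mathbb E''$ denote integration over $\xi''$ alone, and let $\|u\|\le1$. By the Cameron–Martin formula, the law of $\rho\delta\sqrt\eta\,\xi''$ has a density with respect to the law of $\Delta+\rho\delta\sqrt\eta\,\xi''$. The second moment of this density under the latter law is

$$\exp\big(\|\Delta\|^2/(\rho^2\delta^2\eta)\big)\le\exp(\eta).$$

By the Cauchy–Schwarz inequality, every measurable $F$ therefore satisfies

$$\big(\mathbb E''|F(\tilde y)|\big)^2\le\exp(\eta)\,\mathbb E''F(\tilde y+\Delta)^2 .$$

Now let $S$ be any estimator for complete data with worst case error $\varepsilon<\infty$. Define $\tilde S$ by averaging $\gamma^{-1}S(\tilde y)$ over $\xi'$ and $\xi''$. This is a function of $Qy_\delta$ alone. Apply the last inequality to $F=S-\langle g,\gamma u\rangle$. It shows that the average exists almost surely. Together with Jensen's inequality in $\xi'$, it gives

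$$\mathbb E|\tilde S-\langle g,u\rangle|^2\le\frac{\exp(\eta)}{\gamma^2}\,\mathbb E|S(\tilde y+\Delta)-\langle g,\gamma u\rangle|^2\le\frac{\exp(\eta)}{1-\eta}\,\varepsilon^2 ,$$

because $\|\gamma u\|\le1$. Since $\exp(\eta)\le(1-\eta)^{-1}$, the bound (13) follows. ∎

For the design $\{v_1,\dots,v_n\}$ we have $\eta\le b_{n+1}/\delta$. Consequently

$$r(\delta)\le r_n(\delta)\le\frac{r(\delta)}{1-b_{n+1}/\delta}\qquad\text{if }b_{n+1}<\delta. \tag{14}$$

*Proof of Theorem 3.1.* Combine (10) with (8) for $t=p-s$:

$$\|(I-Q_n)Bu\|\le\kappa n^{-s}\|L^{-(p-s)}u\|\le\kappa n^{-s}(\delta/d)^{1-s/p}|u|_I=\eta_n\,\delta\,|u|_I .$$

So $\eta(\Phi_n,\delta)\le\eta_n$ for every $\delta>0$, and Proposition 3.1 gives (a).

For (b) let $\delta'=\max\{\delta,(2K)^{p/s}n^{-p}\}$, so that $\eta(\Phi_n,\delta')\le1/2$. By (3), the linear error is nondecreasing in the noise level. Hence (12) and (9) give

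$$\mathcal E^{\rm lin}(\Phi_n,\delta)\le\mathcal E^{\rm lin}(\Phi_n,\delta')\le\tfrac2{\sqrt3}(\delta'/d)^{\beta/p}\le c\,(\delta^{\beta/p}+n^{-\beta}).$$

The matching lower bound is $\mathcal E(\Phi_n,\delta)\ge\max\{r(\delta),\sigma_{n+1}\}$. ∎

**Remark 3.1.** The proof in [14] compares (4) with the projection of the functional that is optimal for complete data, and so relies on how well the span of $\Phi_n$ approximates. The argument above relies on stability instead. This distinction is familiar from generalized sampling [1] and from the use of sampling inequalities in regularization [11]. Quantities similar to (11) occur in the analysis of Nyström methods [19].

Simulating one experiment from another is Le Cam's method; see Reiß [18] for regression with high smoothness. The Cauchy–Schwarz step is the Gaussian case of Wang's Harnack inequality [22]. Locally averaged data were also studied by Griebel and Jahn [8], for recovery of the whole solution and with discretization terms of fixed order.

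**Example 1.** As in [14, Example 1], let $A=I$ on $L^2(0,1)$, $h_j(t)=\sqrt2\sin\pi jt$, and $\lambda_j=\pi j$. Let $\mu\ge1$, and let $\Phi_n$ consist of the normalized indicators of $n$ equal bins. Poincaré's inequality on each bin gives $\|(I-Q_n)x\|\le\|x'\|/(\pi n)$. So (10) holds with $s=1$, and $K=1/\pi$. For $\pi n>\delta^{-1/\mu}$ we obtain

$$e(f,\Phi_n,\delta)\le\Big(1-\frac{\delta^{-1/\mu}}{\pi n}\Big)^{-1}e(f,\delta).$$

This holds for every bounded functional, including point values of derivatives of order less than $\mu-1/2$. For $\mu=4$ and $\delta=10^{-8}$, a histogram with 400 bins increases no minimax error by more than 9%. The earlier size $\delta^{-(\mu+1)/(2\mu)}$ equals $10^5$ in this case.

## 4. THE OPTIMAL DESIGN AND THE EXACT COMPLEXITY

We next treat Problem 1.B. Hypothesis (H) is used only in part (d) of the theorem.

**Theorem 4.1.** *Let $A$ be bounded and injective, $n\ge0$, and $\delta>0$.*

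(a) *We have $r_n^{\rm lin}(\delta)=\max\{r^{\rm lin}(\delta),\sigma_{n+1}\}$, and an optimal design exists.*

(b) *We have $r_n(\delta)=\sigma_{n+1}$ if and only if $\sigma_{n+1}\ge r^{\rm lin}(\delta)$.*

(c) *For every $C\ge\sqrt5/2$,*

$$\mathcal N_C(\delta)=\#\{j:\ \sigma_j>C\,r(\delta)\}. \tag{15}$$

(d) *Under (H), for every fixed $C>1$ we have $\mathcal N_C(\delta)\asymp\delta^{-1/p}$ as $\delta\to0$.*

The number $\sigma_{n+1}$ is the minimal error attainable from $n$ exact and direct linear measurements of $x$. Part (b) says precisely when $n$ noisy and indirect measurements do equally well. The threshold is the linear error, although all measurable estimators are admitted.

We first construct the design. For a self-adjoint operator $T$, write $T=T_+-T_-$ for its decomposition into positive and negative parts.

**Proposition 4.1.** *Let $\varepsilon\ge\max\{r^{\rm lin}(\delta),\sigma_{n+1}\}$, and put*

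$$T=\delta^2(\varepsilon^{-2}G^2-I),\qquad R=B^*B+T_- .$$

*Then $R$ is boundedly invertible. Every orthonormal basis $\Phi$ of the span of $BR^{-1}h_1,\dots,BR^{-1}h_n$ satisfies $\mathcal E^{\rm lin}(\Phi,\delta)\le\varepsilon$.*

*Proof.* By (3), the inequality $\mathcal E^{\rm lin}(\Phi,\delta)\le\varepsilon$ is equivalent to $T\le B^*QB$. Likewise, $\varepsilon\ge r^{\rm lin}(\delta)$ means $T\le B^*B$, that is, $T_+\le R$. Since $\varepsilon\ge\sigma_{n+1}$, the range of $T_+$ lies in the span of $h_1,\dots,h_n$.

The operator $R-\delta^2I=B^*B+T_+-\delta^2\varepsilon^{-2}G^2$ is compact, and $R\ge B^*B$ is injective. So $R$ is invertible by the Fredholm alternative. Define

$$Z=T_+^{1/2}R^{-1}B^*,\qquad W=T_+^{1/2}R^{-1}T_-^{1/2}.$$

Then

$$ZB+WT_-^{1/2}=T_+^{1/2},\qquad ZZ^*+WW^*=T_+^{1/2}R^{-1}T_+^{1/2}\le I,$$

where the inequality follows from $T_+\le R$. Hence $(y,u)\mapsto Zy+Wu$ is a contraction on $Y\oplus X$. The range of $Z^*$ lies in the span of $\Phi$, so $Z=ZQ$. Therefore

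$$\|T_+^{1/2}u\|^2=\|ZQBu+WT_-^{1/2}u\|^2\le\|QBu\|^2+\|T_-^{1/2}u\|^2 ,$$

which is the required inequality $T\le B^*QB$. ∎

*Proof of Theorem 4.1.* Part (a) follows from Proposition 4.1 and (7). Since $\sigma_{n+1}\le r_n(\delta)\le r_n^{\rm lin}(\delta)$, it also gives the "if" part of (b).

For the converse, suppose $\sigma:=\sigma_{n+1}<r^{\rm lin}(\delta)$. By (3) there is a unit vector $v$ with

$$\|Gv\|^2>\sigma^2(1+\tau^2),\qquad\text{where }\tau=\|Bv\|/\delta .$$

Let $\Phi$ be any design of size at most $n$, and take $u_0$ from (7). For $0<t<1/(1+\tau)$ put $u_\pm=u_0\pm tv$. Then $\|u_\pm\|\ge1-t$ and $\|QBu_\pm\|\le t\tau\delta$. Applying (6) to $u_\pm/\|u_\pm\|$ gives

$$\mathcal E(\Phi,\delta)^2\|u_\pm\|^2\ge\|Gu_\pm\|^2\Big(1-\frac{t^2\tau^2}{(1-t)^2}\Big),$$

and the last factor is positive. Add the two inequalities and use the parallelogram law:

$$\mathcal E(\Phi,\delta)^2\ge\frac{\sigma^2+t^2\|Gv\|^2}{1+t^2}\Big(1-\frac{t^2\tau^2}{(1-t)^2}\Big)=\sigma^2+t^2\big(\|Gv\|^2-\sigma^2(1+\tau^2)\big)+O(t^3).$$

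The right side does not depend on $\Phi$, and it exceeds $\sigma^2$ for small $t$. Thus $r_n(\delta)>\sigma$, which proves (b).

If $C\ge\sqrt5/2$, then $Cr(\delta)\ge r^{\rm lin}(\delta)$ by (5). Since

$$\sigma_{n+1}\le r_n(\delta)\le\max\{r^{\rm lin}(\delta),\sigma_{n+1}\},$$

we have $r_n(\delta)\le Cr(\delta)$ exactly when $\sigma_{n+1}\le Cr(\delta)$. This is (c).

Finally, (7) and (14) show that for every $C>1$

$$\#\{j:\sigma_j>Cr(\delta)\}\le\mathcal N_C(\delta)\le\#\{j:b_j>(1-1/C)\delta\}.$$

Under (H) we have $\sigma_j\asymp j^{-\beta}$ and, by the min–max principle, $b_j\asymp j^{-p}$. By (9), both sides then have order $\delta^{-1/p}$. ∎

**Remark 4.1.** In finite dimensions, $r_n^{\rm lin}(\delta)$ is the infimum of the operator norm of $[G,0]-V[B,\delta I]$ over matrices $V$ of rank at most $n$. The identity in (a) is then a case of the rank-constrained approximation theorem of Sou and Rantzer [20], in the form stated by Kacham and Woodruff [10]. We have proved it directly to cover operators and to exhibit the design. The converse in (b) concerns nonlinear estimators and is not contained in that theorem.

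## 5. COMPLEXITY WHEN THE DESIGN IS RANDOM OR SEQUENTIAL

A *sequential design* uses a random seed $\omega$, independent of the noise, and chooses $\varphi_i$ as a measurable function of $\omega,y_1,\dots,y_{i-1}$. The vectors $\varphi_1,\dots,\varphi_n$ must be orthonormal, and the observations follow (2). The design is called *random* if the $\varphi_i$ depend on $\omega$ only. In neither case may the design depend on $f$.

Estimators may use $\omega$, and the expectation in the error includes $\omega$. The resulting minimal errors satisfy $r_n^{\rm seq}(\delta)\le r_n^{\rm ran}(\delta)\le r_n(\delta)$.

**Theorem 5.1.** *Under (H), for all $n\ge1$ and $0<\delta\le1$,*

$$r_n^{\rm seq}(\delta)\asymp r_n^{\rm ran}(\delta)\asymp\delta^{\beta/p}+\Big(\frac{\delta^2}{n}\Big)^{\beta/(2p+1)}+n^{-\beta-1/2}. \tag{16}$$

*The order is attained by a random design with linear estimators. For every fixed $C>1$, the least $n$ with $r_n^{\rm seq}(\delta)\le Cr(\delta)$ has order $\delta^{-1/p}$ as $\delta\to0$.*

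Each of the three terms is needed. With $q=p+(2p+1)/(4\beta)$, the last term dominates for $n\le\delta^{-1/q}$, the middle one for $\delta^{-1/q}\le n\le\delta^{-1/p}$, and the first for larger $n$.

We work in the coordinates $u_j=\langle u,w_j\rangle$ and $g_j=\langle g,w_j\rangle$. Hypothesis (H) gives $d^2L^{-2p}\le B^*B\le D^2L^{-2p}$. Since $\beta/p\le1$, the Löwner–Heinz inequality yields

$$\|Gu\|^2\asymp\sum_jb_j^{2\beta/p}u_j^2\asymp\sum_jj^{-2\beta}u_j^2 .$$

Now $\|Gu\|$ is the support function of the closed convex set of admissible $g$. This set therefore lies between two constant multiples of

$$\mathcal G=\Big\{g:\ \sum_jj^{2\beta}g_j^2\le1\Big\}.$$

Errors are homogeneous in $g$, so we may take $\mathcal G$ as the class of functionals. Put

$$M=\min\big\{\delta^{-1/p},\ (n/\delta^2)^{1/(2p+1)},\ n^{1+1/(2\beta)}\big\}\ge1 . \tag{17}$$

Then $M^{-\beta}$ is the largest of the three terms in (16).

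**Proposition 5.1.** *There is a random design of size at most $c_0n$ for which linear estimators have error at most $cM^{-\beta}$ on $\mathcal G$. The constant $c_0$ does not depend on $n$ or $\delta$.*

*Proof.* Let $m$ run through the powers of two with $1\le m\le M$. Put

$$I_m=\{m,\dots,2m-1\},\qquad t_m=(M/m)^{2\beta}(1+\delta^2m^{2p+1})\ge1 .$$

Let $k_m$ be the least power of two that is at least $\min\{m,t_m\}$. It divides $m$. Partition $I_m$ uniformly at random into $k_m$ groups of equal size. Independently, draw independent symmetric signs $\epsilon_j$. For each group $\Gamma$ use the design vector

$$\varphi_\Gamma=\frac1{N_\Gamma}\sum_{j\in\Gamma}\epsilon_jb_j^{-1}v_j,\qquad N_\Gamma^2=\sum_{j\in\Gamma}b_j^{-2}.$$

These vectors are orthonormal. Summing geometric series and using (17), we bound their number by

$$\sum_mk_m\le2\sum_m\min\{m,(M/m)^{2\beta}\}+2\delta^2M^{2\beta}\sum_mm^{2p+1-2\beta}\le c\big(M^{2\beta/(2\beta+1)}+\delta^2M^{2p+1}\big)\le c_0n .$$

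The observation $y_\Gamma$ satisfies $N_\Gamma y_\Gamma=\sum_{j\in\Gamma}\epsilon_ju_j+\delta N_\Gamma\xi_\Gamma$. We use the estimator

$$S=\sum_\Gamma\Big(\sum_{i\in\Gamma}\epsilon_ig_i\Big)N_\Gamma y_\Gamma .$$

Its mean is the sum of $g_ju_j$ over all indices in the blocks. Every omitted index exceeds $M$, so the bias is at most $M^{-\beta}$. Its centered part is

$$\sum_\Gamma\ \sum_{i,j\in\Gamma,\ i<j}\epsilon_i\epsilon_j(g_iu_j+g_ju_i)+\delta\sum_\Gamma N_\Gamma\xi_\Gamma\sum_{i\in\Gamma}\epsilon_ig_i .$$

Given the partition, the variables $\epsilon_i\epsilon_j$ and $\xi_\Gamma\epsilon_i$ occurring here are orthonormal. So the conditional second moment is at most

$$2\sum_\Gamma\ \sum_{i,j\in\Gamma,\ i\ne j}g_i^2u_j^2+\delta^2\sum_\Gamma N_\Gamma^2\sum_{i\in\Gamma}g_i^2 .$$

Two distinct indices of $I_m$ share a group with probability at most $1/k_m$, and never do so if $k_m=m$. Also $N_\Gamma^2\le cm^{2p+1}/k_m$ for $\Gamma\subset I_m$. Since $\|u\|\le1$, the block $I_m$ contributes at most $cV_m\sum_{i\in I_m}g_i^2$ to the variance, where

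$$V_m=\begin{cases}(1+\delta^2m^{2p+1})/k_m,&k_m<m,\\ \delta^2m^{2p},&k_m=m.\end{cases}$$

In the first case $k_m\ge t_m$, so $V_m\le(m/M)^{2\beta}$. In the second case, $\delta\le M^{-p}$ gives $V_m\le(m/M)^{2p}\le(m/M)^{2\beta}$. Hence the variance is at most $cM^{-2\beta}\sum_ii^{2\beta}g_i^2\le cM^{-2\beta}$. ∎

**Proposition 5.2.** *Every sequential design of size $n$ has error at least $cM^{-\beta}$ on $\mathcal G$, with $c>0$.*

*Proof.* We treat the first two terms of (16) together, and then the third.

*Step 1.* Let $P_0$ and $P_j$ be the laws of $(\omega,y_1,\dots,y_n)$ for $u=0$ and $u=w_j$, respectively. Put

$$\pi_j=\mathbb E_0\sum_{i=1}^n\langle\varphi_i,v_j\rangle^2 .$$

Bessel's inequality, applied to each of the two orthonormal systems, gives $\pi_j\le1$ and $\sum_j\pi_j\le n$. Given $\omega$ and the past, $y_i$ is normal with variance $\delta^2$. Its mean is $0$ under $P_0$ and $b_j\langle\varphi_i,v_j\rangle$ under $P_j$. The chain rule for the Kullback–Leibler divergence gives

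$$\mathrm{KL}(P_0\|P_j)=\frac{b_j^2\pi_j}{2\delta^2}.$$

Let $M_1=\min\{\delta^{-1/p},(n/\delta^2)^{1/(2p+1)}\}$ and $m=\lceil M_1\rceil\le2M_1$. Some $j\in\{m,\dots,2m-1\}$ has $\pi_j\le\min\{1,n/m\}$. For this $j$,

$$\mathrm{KL}(P_0\|P_j)\le c\,\delta^{-2}\min\{m^{-2p},\,nm^{-2p-1}\}\le c .$$

The functional $g=j^{-\beta}w_j$ belongs to $\mathcal G$. It takes the values $0$ and $j^{-\beta}$ at the two elements considered. For any estimator $S$ we have $S^2+(S-j^{-\beta})^2\ge j^{-2\beta}/2$. We also use the Bretagnolle–Huber inequality $\int\min(dP,dP')\ge\frac12\exp(-\mathrm{KL}(P\|P'))$; see [21, Lemma 2.6]. Together these give

$$\max\{\mathbb E_0S^2,\ \mathbb E_j(S-j^{-\beta})^2\}\ge\frac{j^{-2\beta}}4\int\min(dP_0,dP_j)\ge cM_1^{-2\beta}.$$

*Step 2.* Let $u$ be uniformly distributed on the unit sphere of $H=\operatorname{span}\{w_1,\dots,w_{2n}\}$. Condition on $\omega$ and $\xi_1,\dots,\xi_n$, and reveal them to the estimator. The procedure then makes $n$ exact linear measurements of $u\in H$, each determined by the previous results.

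By Gram–Schmidt we may replace these by measurements $\langle u,\psi_i\rangle$ with orthonormal $\psi_i\in H$. Whenever a measurement is redundant, we substitute a new orthogonal direction. No information is lost in this way.

Let $u^{(i)}$ be the component of $u$ orthogonal to $\psi_1,\dots,\psi_i$. Conditioning a uniform point on a sphere on one coordinate leaves a uniform point on a sphere in the remaining coordinates. By induction, given the first $i$ results, $u^{(i)}$ is therefore uniform on a centered sphere in a space of dimension $2n-i$. Hence

$$\mathbb E\|u^{(i+1)}\|^2=\Big(1-\frac1{2n-i}\Big)\mathbb E\|u^{(i)}\|^2,\qquad\text{and so}\qquad\mathbb E\|u^{(n)}\|^2=\frac12 .$$

The vector $u-u^{(n)}$ is determined by the results, and $u^{(n)}$ has conditional mean zero. Thus every estimator $\hat u$ of $u$ has $\mathbb E\|\hat u-u\|^2\ge1/2$. This remains true after averaging over $\omega$ and the noise.

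Suppose that the design has error less than $\varepsilon$ on $\mathcal G$. For $j\le2n$ we have $(2n)^{-\beta}w_j\in\mathcal G$. So each of these $2n$ coordinates of $u$ can be estimated, from the same observations, with mean square error at most $(2n)^{2\beta}\varepsilon^2$. Summing gives $(2n)^{2\beta+1}\varepsilon^2\ge1/2$, that is, $\varepsilon\ge cn^{-\beta-1/2}$.

The two steps together prove the claim. ∎

*Proof of Theorem 5.1.* The lower bound in (16) is Proposition 5.2. For the upper bound with $n\ge c_0$, apply Proposition 5.1 with $\lfloor n/c_0\rfloor$ in place of $n$. This changes $M$ by a bounded factor. For $n<c_0$ the estimator $S=0$ suffices.

If $r_n^{\rm seq}(\delta)\le Cr(\delta)$, then (9) and (16) give $(\delta^2/n)^{\beta/(2p+1)}\le c\delta^{\beta/p}$. This forces $n\ge c\delta^{-1/p}$. Theorem 4.1(d) supplies the matching upper bound. ∎

**Remark 5.1.** Summing random groups with random signs is the sketch of Charikar, Chen, and Farach-Colton [5]. A gain of order $n^{-1/2}$ from exact random measurements goes back to Mathé [12]. Step 1 follows the averaging arguments used in adaptive sensing [3, 4]. Step 2 is an average case argument of the kind used by Heinrich [9] and Novak [16]. The contribution here is the allocation of observations across the scales, and the resulting sharp rate (16) with its intermediate regime.

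## 6. SUMMARY

The approximation power of a design affects the constants in the error, but not the order of the number of observations needed. The Tikhonov strategy (4), without modification, is order optimal at the minimal size $\delta^{-1/(a+\mu)}$ for every design of positive power. Randomization improves the accuracy below this size. Sequential choice gives no further gain in order, and neither lowers the order of the size at which optimal accuracy is reached.

Theorem 3.1(b) also holds for deterministic noise with $\|\xi\|\le1$. In that setting the strategy (4) has error $\|g-B^*z\|+\delta\|z\|\le\sqrt2\,e^{\rm lin}(f,\Phi,\delta)$. Conversely, if $|u|_Q\le1$, then both $u$ and $-u$ can produce zero data, so by (3) no method has error below $e^{\rm lin}(f,\Phi,\delta)$.

Two limitations remain. All strategies use the smoothness $\mu$ and the noise level $\delta$. Also, when $\sigma_{n+1}<r^{\rm lin}(\delta)$, Theorem 4.1 does not give the exact value of the nonlinear error $r_n(\delta)$. It places this error between $r(\delta)$ and $r^{\rm lin}(\delta)$, which differ by a factor of at most $\sqrt5/2$.
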